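# DISTRIBUTED OPTIMIZATION WITH SUBLINEAR TOTAL ENERGY IN A GAUSSIAN BROADCAST NETWORK

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study $n$ nodes that minimize a convex quadratic cost over a fully connected network, where each transmission reaches every other node through independent Gaussian noise. Razavi and Luo showed that, on a fixed network, a class of linear analog schemes needs transmit energy $\Omega(\epsilon^{-1})$ to reach mean square error $\epsilon$. We allow every interactive protocol and let the network grow. For the Hessian $I+\mathbf 1\mathbf 1^T/n$ and bounded private linear terms, we prove that the minimum energy of the whole network is $\Theta(\log n+\epsilon^{-1})$ when $\sqrt{(\log n)/n}\le\epsilon\le1$. For smaller $\epsilon$ it is $\sqrt n$, up to factors polylogarithmic in $n/\epsilon$. Thus a small constant error costs exponentially less than the $\Omega(n)$ energy needed to exchange bits, and the $\epsilon^{-1}$ law binds all protocols down to $\epsilon\approx n^{-1/2}$, where it ends. The lower bound extends to any Hessian with a dense inverse. The designs extend to known diagonal-plus-low-rank Hessians and to smooth strongly convex consensus problems of fixed dimension.

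***Index Terms*—** Distributed optimization, Energy constraint, Noisy broadcast, Interactive communication, Scaling laws

## 1. INTRODUCTION

Suppose that $n$ battery-powered sensors each hold one private coefficient of a cost function and control one of its variables. If every optimal variable depends on all the coefficients, nearly every sensor has to transmit. One expects the total energy to grow at least linearly in $n$, since delivering even one bit to a receiver takes a fixed amount of energy. We show that far less suffices, and we determine how much less.

Razavi and Luo [11] introduced the problem of minimizing the communication energy of distributed optimization. In their model a node pays once for each signal, and every neighbor receives a noisy copy. They proved an $\Omega(\epsilon^{-1})$ bound for a class of linear analog gradient schemes. Razavi, Zhang and Luo [12] later reduced the energy to a polylogarithm of $1/\epsilon$ by digital coding. Both results concern a fixed network.

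Growth with $n$ has been studied mainly for binary broadcasts. Gallager [6] computes parity with $O(n\log\log n)$ noisy broadcasts, and Goyal, Kindler and Saks [7] show that this number is necessary for learning all inputs. Energy bounds for geometric networks appear in [10, 15]. Sublinear energy per node pair is known to be possible when signals add coherently in the air [5], which our orthogonal channels exclude. Cooperation between two receivers is studied in [8], and converses based on cuts are developed in [14]. A single cut gives little here, because the other nodes together hear a signal of energy $1/n$ at constant signal-to-noise ratio.

Our main result concerns the Hessian $A_0=I+\mathbf 1\mathbf 1^T/n$, whose condition number is 2. Let $\mathcal E^*(A_0,\epsilon)$ be the least total transmit energy with which any protocol on the fully connected Gaussian network reaches mean square error $\epsilon\le 1$. With $L=\log(n/\epsilon)$, we prove

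$$c\Big(L+\min\Big\{\frac1\epsilon,\sqrt{\frac n{\log n}}\Big\}\Big)\le\mathcal E^*(A_0,\epsilon)\le C\Big(L+\min\Big\{\frac1\epsilon,\,L\sqrt{n\log n}\Big\}\Big).\tag{1}$$

There are therefore three regimes.

| Error | Minimum total energy |
|---|---|
| $1/\log n\le\epsilon\le1$ | $\Theta(\log n)$ |
| $\sqrt{(\log n)/n}\le\epsilon\le1/\log n$ | $\Theta(1/\epsilon)$ |
| $\epsilon\le\sqrt{(\log n)/n}$ | $\sqrt n$, up to $\mathrm{polylog}(n/\epsilon)$ |

Section 3 proves the lower bound, with no restriction on coding, interaction or the number of channel uses. It uses the Cramér–Rao method, the cut-and-paste property of Hellinger distance [1], and the idea of bounding sensitivity by mutual information [2, 4]. The new step applies these tools to the channel noise, with signals that themselves depend on that noise.

Section 4 gives the designs. The receivers act together as an accurate analog memory, which one node reads by a recursion in the style of Schalkwijk and Kailath [13]. For high accuracy we add grouping, as in [6], and linear codes for sums, as in [9]. To our knowledge, neither the sublinear designs nor the matching converse was known.

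Logarithms are natural. The letters $c,C$ denote positive absolute constants, and $n$ exceeds an absolute constant. We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_q$ for the $L^q$ norm of a random variable. The standard Gaussian law and its density, in any dimension, are denoted by $\gamma$.

## 2. ALGORITHM FRAMEWORK

Nodes $S_1,\dots,S_n$ minimize $f(\mathbf x)=\frac12\mathbf x^TA\mathbf x+\mathbf b^T\mathbf x$, where $A\succ0$ is known to all. Node $S_i$ knows $b_i\in[-1,1]$ and outputs an estimate $\hat x_i$ of its coordinate of $\mathbf x^*=-A^{-1}\mathbf b$. In [11] a node knows only its own row of $A$, and our lower bounds apply to that case too.

**A. Communication scheme.** In slot $t=1,\dots,T$, node $S_j$ transmits a real number $y_j(t)$. Every other node $S_l$ receives

$$V_{lj}(t)=y_j(t)+n_{lj}(t),\tag{2}$$

where all noises are independent $N(0,\sigma^2)$ variables. The horizon $T$ is finite but arbitrary. We regard $y_j$ and $V_{lj}$ as vectors in $\mathbb R^T$, and write $V_l=(V_{lj})_{j\ne l}$ for everything $S_l$ receives.

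**B. Local computation scheme.** Each transmission and output is an arbitrary measurable function of the node's input, its earlier receptions, and private or shared coins.

The energy of a protocol is $\sup_{\mathbf b}\sigma^{-2}\sum_j\mathbb E\|y_j\|^2$, and its error is $\sup_{\mathbf b}\mathbb E\|\hat{\mathbf x}-\mathbf x^*\|^2$. As in [11], only transmission is charged, and the error is summed over the nodes. Let $\mathcal E^*(A,\epsilon)$ be the infimum of the energy over protocols with error at most $\epsilon$.

For $A_0$ we have $A_0^{-1}=I-\mathbf 1\mathbf 1^T/(2n)$. Hence $x_i^*=-b_i+\bar b/2$, where $\bar b$ is the mean input. The two standard approaches give the following baselines.

- One uncoded exchange, followed by local averaging, uses energy of order $n/\epsilon$.
- Consider noiseless bit broadcasts in which the transcript determines who speaks, with inputs uniform on $\{\pm1\}$. Given the transcript, the inputs are independent and those of silent nodes are still uniform. With $Z$ silent nodes, the error is at least $(\mathbb EZ-1)/(4n)$. So $\epsilon\le1/8$ requires $\Omega(n)$ bits, and $\Omega(n)$ energy at a fixed energy per bit.

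## 3. REQUIRED COMMUNICATION ENERGY

Let $m_i$ be a median of the numbers $|(A^{-1})_{ij}|$, $j\ne i$, and define $h(A)=n\sum_im_i^2$. If the off-diagonal entries in each row of $A^{-1}$ have comparable magnitudes, then $h(A)$ is comparable to the sum of their squares.

**Theorem 1**

(a) *There is an absolute constant $c_0>0$ such that, for every $A\succ0$ and $1\le\mathcal E\le c_0\sqrt n$, every protocol with energy at most $\mathcal E$ has error at least*

$$\frac{c\,h(A)}{\mathcal E+\mathcal E^3(\log n)/n}.$$

(b) *The lower bound in (1) holds for $0<\epsilon\le1$.*

**Proof (a)** Draw $\mathbf b$ uniformly from $\{\pm1\}^n$. By Markov's inequality we can fix the coins while at most tripling the average energy and average error. Rescale so that $\sigma^2=2$. After changing $\mathcal E$ by a constant factor, we have a deterministic protocol with

$$\sum_j\mathbb E\|y_j\|^2\le\mathcal E,\qquad1\le\mathcal E\le c_1\sqrt n,$$

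where $c_1\le10^{-3}$ is a small constant fixed in Lemma 2.

Suppose that $S_1$ outputs an estimate $\hat s$ of $s=\mathbf w^T\mathbf b$, and let $m$ be a median of $|w_2|,\dots,|w_n|$. We will show that

$$\mathbb E(s-\hat s)^2\ge\frac{c\,n^2m^2}{n\mathcal E+\mathcal E^3\log n}.\tag{3}$$

Part (a) follows by letting each node play the role of $S_1$, with its row of $-A^{-1}$ as $\mathbf w$, and adding. By relabeling the signs of the inputs, assume $\mathbf w\ge0$.

The plan is to construct variables $\xi_j$ that correlate with the error of every estimator, and to show that their sum is small.

*Step 1: Splitting the noise.* Write $n_{lj}=z_{lj}+g_{lj}$, with independent standard Gaussian parts. Put $W_{lj}=y_j+z_{lj}$, so that $V_{lj}=W_{lj}+g_{lj}$. Define $W_l$ and $g_l$ like $V_l$. By causality, $(\mathbf b,W,V)$ has density

$$2^{-n}\prod_lB_l,\qquad B_l=\gamma(V_l-W_l)\prod_{i\ne l}\gamma\big(W_{il}-y_l(b_l,V_l)\big).\tag{4}$$

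Hence $g_1,\dots,g_n$ are independent given $(\mathbf b,W)$. Let $\mu_l$ be the conditional law of $g_l$.

Given $(\mathbf b,g)$, the array $W$ is standard Gaussian noise plus a causal drift. The chain rule for relative entropy gives

$$\sum_l\mathbb E\,\mathrm{KL}(\mu_l\|\gamma)=I(g;W\mid\mathbf b)\le\mathbb E\,\mathrm{KL}(P_{W|\mathbf b,g}\|\gamma)\le n\mathcal E/2.$$

Let $K_{lj}$ be the expected relative entropy, with respect to $\gamma$, of the marginal of $\mu_l$ on $g_{lj}$. For $j\ne k$, define $K_{ljk}$ in the same way for $(g_{lj},g_{lk})$. Relative entropy with respect to a product measure is superadditive over disjoint blocks. Also, the unordered pairs $\{j,k\}$ split into at most $n$ matchings. Therefore

$$\sum_{l,j}K_{lj}\le n\mathcal E,\qquad\sum_{l,\,j\ne k}K_{ljk}\le n^2\mathcal E.\tag{5}$$

*Step 2: Flipping one input.* From now on $j,k\ne1$. Put $\eta=1000\mathcal E/n\le n^{-1/2}$.

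Let $y_j^\pm=y_j(\pm1,V_j)$ be the two signals that $S_j$ could compute from its actual receptions. Let $\zeta_j$ be the first slot at which the cumulative energy of either signal exceeds $\eta$, with $\zeta_j=\infty$ if there is none. Define

$$\chi_j=\mathbb 1\{\zeta_j=\infty\},\qquad\Delta_j(t)=\big(y_j^{-b_j}(t)-y_j^{b_j}(t)\big)\mathbb 1\{t<\zeta_j\}.$$

Then $\Delta_j(t)$ is determined before slot $t$, and $\|\Delta_j\|^2\le4\eta$. For $l\ne j$, set

$$\Lambda_{lj}=\exp\big(\langle\Delta_j,g_{lj}\rangle-\tfrac12\|\Delta_j\|^2\big).$$

For $l\notin\{1,j,k\}$, with $j=k$ allowed, set

$$M_{lj}=\int\Lambda_{lj}\,d\mu_l,\qquad R_{ljk}=\frac{\int\Lambda_{lj}\Lambda_{lk}\,d\mu_l}{M_{lj}M_{lk}}.$$

The vectors $\Delta_j,\Delta_k$ are held fixed in these integrals. By (4), the integrals are conditional expectations given $\mathbf b$, $W$ and $(V_i)_{i\ne l}$. Finally, put $M_{1j}=\Lambda_{1j}$ and $\rho_j=\prod_{l\ne j}M_{lj}$.

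Let $\tau_j$ be the map that negates $b_j$, adds $\Delta_j$ to every $W_{lj}$, and fixes $V$. It negates $\Delta_j$ and fixes every $\chi_k$. Thus the maps $\tau_j$ are commuting involutions. Each preserves the product of counting and Lebesgue measure, also on any list of variables that retains $\mathbf b$, $W$ and $V_j$.

In (4), $\tau_j$ multiplies $B_l$ by $\Lambda_{lj}$ for $l\ne j$. It leaves $B_j$ unchanged when $\chi_j=1$. Write $N_l=\int B_l\,dV_l$. For $l\ne1$ and $k\ne j$ we get

$$M_{lj}=\frac{N_l\circ\tau_j}{N_l},\qquad R_{ljk}=\frac{N_l\,(N_l\circ\tau_j\tau_k)}{(N_l\circ\tau_j)(N_l\circ\tau_k)}.\tag{6}$$

In particular, $\tau_j$ replaces $\Lambda_{lj}$, $M_{lj}$ and $R_{ljk}$ ($k\ne j$) by their reciprocals. The density $p_j$ of $(\mathbf b,W,V_1,V_j)$ satisfies

$$p_j\circ\tau_j=\rho_jp_j\quad\text{on }\{\chi_j=1\}.\tag{7}$$

*Step 3: Most inputs have little influence.* Conditioning slot by slot gives $\mathbb E\Lambda_{lj}=1$ and

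$$\mathbb E\exp\big(\lambda\langle\Delta_j,g_{lj}\rangle\big)\le\exp(2\lambda^2\eta),\qquad\lambda\in\mathbb R.\tag{8}$$

Let $Z$ be any of $\Lambda_{lj},M_{lj},R_{ljk}$. For every fixed $q\ge1$,

$$\|Z\|_q+\|1/Z\|_q\le C_q,\qquad\|Z-1\|_q+\|\log Z\|_q\le C_q\sqrt\eta.\tag{9}$$

For $\Lambda_{lj}$ this follows from (8). It passes to $M_{lj}$ and $R_{ljk}$ by the Jensen and Hölder inequalities and $|\log x|\le|x-1|(1+1/x)$.

Taking $q=80$ shows that $Z\in[1/2,2]$ outside an *exceptional event* of probability $O(n^{-20})$. Such an event contributes $O(n^{-10})$ to the expectation of any variable with bounded $L^2$ norm.

Define $\phi(x)=(x-1)^2/x$. We will use

$$\phi(1/x)=\phi(x),\qquad(\log x)^2\le\phi(x),\qquad-\log x\le1-x+\phi(x).\tag{10}$$

**Lemma 1** *With a constant $C$ independent of $c_1$,*

$$\sum_{l,j}\mathbb E\phi(M_{lj})\le C\mathcal E^2,\qquad\sum_{l,\,j\ne k}\mathbb E\phi(R_{ljk})\le C\mathcal E^3\log n.$$

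*Proof.* By (9), the terms $\phi(M_{1j})$ contribute $O(n\eta)=O(\mathcal E)$. Fix $l\ne1$.

Let $X_j$ be $\Lambda_{lj}-1$ clipped to $[-a,a]$, where $a=C_1\sqrt{\eta\log n}\le1/2$. For a large constant $C_1$, (8) shows that clipping occurs with probability $O(n^{-100})$. The clipping error therefore has $L^4$ norm $O(n^{-10})$. The same holds when $\Delta_j$ is fixed and $g_l$ is drawn from $\gamma$. Hence $\int X_j\,d\gamma$ and $\int X_jX_k\,d\gamma$ ($j\ne k$) are $O(n^{-10})$.

For fixed $\Delta_j,\Delta_k$, the functions $X_j$ and $X_jX_k$ of $g_l$ have Lipschitz constants at most $3\sqrt\eta$ and $6a\sqrt\eta$. The Gaussian transportation inequality [3] states that

$$\Big|\int F\,d\mu-\int F\,d\gamma\Big|^2\le2\,\mathrm{Lip}(F)^2\,\mathrm{KL}(\mu\|\gamma).$$

Applied to the marginals of $\mu_l$, it yields

$$\mathbb E\Big(\int X_j\,d\mu_l\Big)^2\le C\eta K_{lj}+Cn^{-20},\qquad\mathbb E\Big(\int X_jX_k\,d\mu_l\Big)^2\le Ca^2\eta K_{ljk}+Cn^{-20}.$$

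Up to $O(n^{-10})$ in $L^2$, the variable $M_{lj}-1$ equals $\int X_j\,d\mu_l$. To the same accuracy, $(R_{ljk}-1)M_{lj}M_{lk}$ equals the covariance of $X_j$ and $X_k$ under $\mu_l$. Using $|X_k|\le a$ and $K_{lj}\le K_{ljk}$, and discarding the exceptional events, we obtain

$$\mathbb E\phi(M_{lj})\le C\eta K_{lj}+Cn^{-10},\qquad\mathbb E\phi(R_{ljk})\le C\eta^2(\log n)K_{ljk}+Cn^{-10}.$$

Now sum using (5). ∎

**Lemma 2** *If $c_1$ is small enough, there is a set $J\subseteq\{2,\dots,n\}$ with $|J|\ge0.9n$ such that $\mathbb E[\chi_j\min(1,\rho_j)]\ge0.9$ for all $j\in J$.*

*Proof.* Since $\mathbb EM_{lj}=1$, (10) and Lemma 1 give $\sum_j\mathbb E[-\log\rho_j]\le Cc_1^2n$. Each term is nonnegative by Jensen's inequality. Let $J$ consist of those $j\ne1$ with

$$\mathbb E[-\log\rho_j]\le10^{-4},\qquad\mathbb E\|y_j\|^2\le20\mathcal E/n.$$

For small $c_1$, we have $|J|\ge0.9n$.

Fix $j\in J$. Let $Q$ be the law with density $\prod_{l\ne j}\Lambda_{lj}$ relative to the true law $P$. Under $Q$, each $g_{lj}(t)$ acquires conditional mean $\Delta_j(t)$. On the variables $(\mathbf b,W,V_1,V_j)$, the density of $Q$ is $\rho_j$. By Pinsker's inequality, the total variation distance on these variables is $\mathbb E(1-\rho_j)_+\le0.01$.

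Let $U$ be the event that $y_j^{b_j}$ exceeds the budget $\eta$ at slot $\zeta_j$. Let $U'$ be the same event for $y_j^{-b_j}$. Markov's inequality gives $P(U)\le0.02$.

Under $Q$, all receptions before slot $\zeta_j$ evolve as in the true protocol with $b_j$ negated. They determine $\zeta_j$ and which of $y_j^\pm$ exceeds the budget. Thus $Q(U')=P(U)$, and so $P(U')\le0.03$. It follows that $\mathbb E[\chi_j\min(1,\rho_j)]\ge1-0.05-0.01$. ∎

*Step 4: The second moment.* Define $\xi_j=b_j\chi_j\sqrt{\rho_j}$.

**Lemma 3** $\ \mathbb E\big(\sum_{j\in J}\xi_j\big)^2\le C(n\mathcal E+\mathcal E^3\log n).$

*Proof.* The diagonal terms total at most $n$, since $\mathbb E\rho_j=1$.

Fix distinct $j,k\in J$, and let $p$ be the density of $(\mathbf b,W,V_1,V_j,V_k)$. Restrict all integrals over these variables to the invariant set $\{\chi_j\chi_k=1\}$. Write $\int_=$ and $\int_{\ne}$ for its parts with $b_j=b_k$ and $b_j\ne b_k$. Put

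$$\alpha=\sqrt{M_{kj}/\Lambda_{kj}},\qquad\beta=\sqrt{M_{jk}/\Lambda_{jk}},\qquad R=\prod_{l\notin\{1,j,k\}}R_{ljk}.$$

The factors $\alpha,\beta$ account for the direct links between $S_j$ and $S_k$. By (4) and (6),

$$p\circ\tau_j=p\rho_j/\alpha^2,\qquad p\circ\tau_k=p\rho_k/\beta^2,\qquad p\,(p\circ\tau_j\tau_k)=R\,(p\circ\tau_j)(p\circ\tau_k).$$

Define

$$\nu=\sqrt{(p\circ\tau_j)(p\circ\tau_k)},\qquad\nu'=\nu\circ\tau_j=\sqrt{p\,(p\circ\tau_j\tau_k)}=\sqrt R\,\nu.$$

Then $p\sqrt{\rho_j\rho_k}=\alpha\beta\nu$ and $\int_=\nu'=\int_{\ne}\nu$. Consequently,

$$\mathbb E\xi_j\xi_k=\int_=\sqrt{\rho_j\rho_k}\,(1-\sqrt R)\,p+\Big[\int_=(\alpha\beta-1)\nu'-\int_{\ne}(\alpha\beta-1)\nu\Big].\tag{11}$$

We first bound the bracket. Let $u=-\frac12\log\Lambda_{kj}$ and $v=-\frac12\log\Lambda_{jk}$. The map $\tau_j$ negates $u$ and fixes $v$, while $\tau_k$ does the opposite. Both $\nu$ and $\nu'$, and both domains, are invariant under $\tau_j\tau_k$. So $u$ and $v$ integrate to zero, and we may replace $\alpha\beta-1$ by

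$$(\alpha-1-u)+(\beta-1-v)+(\alpha-1)(\beta-1).$$

We have $\alpha-1-u=(\alpha-1-\log\alpha)+\frac12\log M_{kj}$. By (9) and (10),

$$\|\alpha-1-u\|_2\le C\eta+\sqrt{\mathbb E\phi(M_{kj})},\qquad\|\alpha-1\|_4\le C\sqrt\eta.$$

These bounds also hold after composing with $\tau_j$, which sends $(\alpha,u)$ to $(1/\alpha,-u)$. The corresponding bounds hold for $\beta$, $v$ and $\tau_k$. The Cauchy–Schwarz inequality gives

$$\int|F|\,\nu'\le\|F\|_2,\qquad\int|FG|\,\nu\le\|F\circ\tau_j\|_2\,\|G\circ\tau_k\|_2.$$

Hence the bracket is at most $C\big(\eta+\sqrt{\mathbb E\phi(M_{kj})}+\sqrt{\mathbb E\phi(M_{jk})}\big)$. By Lemma 1, its sum over all pairs is at most $C(n^2\eta+n\mathcal E)\le Cn\mathcal E$.

For the first term of (11), use

$$1-\sqrt R\le-\tfrac12\log R\le\tfrac12\sum_l(1-R_{ljk})+\tfrac12\sum_l\phi(R_{ljk}).\tag{12}$$

Consider the last sum, and bound $\sqrt{\rho_j\rho_k}$ by $(\rho_j+\rho_k)/2$. The substitution $\tau_j$ gives

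$$\int\rho_j\,\phi(R_{ljk})\,p=\int\alpha^{-2}\phi(R_{ljk})\,p\le4\,\mathbb E\phi(R_{ljk})+Cn^{-10},$$

because $\alpha^{-2}\le4$ outside the exceptional events. The same bound holds for $\rho_k$. By Lemma 1, these terms total at most $C\mathcal E^3\log n$.

It remains to treat the terms $1-R_{ljk}$, which we sum over all pairs at once. For fixed $l\ne1$, the matrix $(R_{ljk}-1)_{j,k\in J\setminus\{l\}}$ is the covariance matrix of the variables $\Lambda_{lj}/M_{lj}$ under $\mu_l$. It is therefore positive semidefinite. Testing it on the two vectors $\big(\chi_j\sqrt{\rho_j}\,\mathbb 1\{b_j=\pm1\}\big)_j$ gives

$$\sum_{j\ne k}\mathbb 1\{b_j=b_k\}\chi_j\chi_k\sqrt{\rho_j\rho_k}\,(1-R_{ljk})\le\sum_j\chi_j\rho_j(R_{ljj}-1).$$

The map $\tau_j$ multiplies the conditional density of $V_l$ by $\Lambda_{lj}/M_{lj}$, and it inverts this ratio. Thus

$$R_{ljj}\circ\tau_j-1=\int\frac{M_{lj}}{\Lambda_{lj}}\,d\mu_l-1=\int\phi\Big(\frac{\Lambda_{lj}}{M_{lj}}\Big)d\mu_l.$$

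By (7) and (9),

$$\mathbb E[\chi_j\rho_j(R_{ljj}-1)]\le\mathbb E\phi(\Lambda_{lj}/M_{lj})\le C\eta.$$

Summing over $l$ and $j$ gives $Cn^2\eta\le Cn\mathcal E$. ∎

*Step 5: Conclusion.* We may assume that $s-\hat s$ is square integrable. By (7), the density $\chi_j\sqrt{\rho_j}\,p_j=\chi_j\sqrt{p_j\,(p_j\circ\tau_j)}$ is invariant under $\tau_j$. So is $s-\hat s-w_jb_j$, since $\hat s$ depends only on $(b_1,V_1)$. As $b_j$ changes sign,

$$\mathbb E[\xi_j(s-\hat s)]=w_j\,\mathbb E[\chi_j\sqrt{\rho_j}]\ge0.9\,w_j,\qquad j\in J.$$

At least $0.4n$ indices of $J$ have $w_j\ge m$. Summing over $J$ and applying the Cauchy–Schwarz inequality with Lemma 3 proves (3).

**Proof (b)** Let $b_i=0$ for $i\le n/2$ and $b_i=\theta$ otherwise, with $\theta$ uniform on $[-1,1]$. Some node $S_i$ in the first half then estimates $\theta$ with mean square error $O(\epsilon/n)$. The Gaussian maximum entropy bound gives $I(\theta;V_i\mid\text{coins})\ge L/2-C$.

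Given $\theta$, the coins and the noises at the other nodes, the expected relative entropy of $V_i$ from pure noise is at most half the energy $\mathcal E$. This also bounds the mutual information. Hence $\mathcal E\ge L-2C\ge L/2\ge1$.

Finally, $h(A_0)=1/4$. If $\mathcal E\le\sqrt{n/\log n}$, part (a) gives $\epsilon\ge c/\mathcal E$. Together these bounds prove (b). ∎

### 3.1. Extension to Parity

**Corollary 1** *In the network (2), computing $\prod_ib_i$ at $S_1$, with error probability at most $0.1$ for every $\mathbf b\in\{\pm1\}^n$, requires energy $\Omega(\sqrt n)$.*

*Proof.* Suppose the energy is at most $c\sqrt n$. Fix the coins as above, so that the average error probability is at most $0.3$, and take $j\in J$. The density $\chi_j\min(p_j,p_j\circ\tau_j)$ is at most $p_j$, is invariant under $\tau_j$, and has mass at least $0.9$. Since $\tau_j$ changes the parity and fixes the output, the error probability is at least $0.45$, a contradiction. ∎

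## 4. ENERGY-EFFICIENT DESIGNS

If $A$ is an invertible diagonal matrix plus a matrix of rank $r$, then so is $A^{-1}$. This covers quadratic costs whose variables interact through $r$ aggregates.

**Theorem 2**

(a) *Let $A^{-1}=D+H$, where $D$ is diagonal and $H$ has rank $r\ge1$. If $\delta=\epsilon/\|H\|_F^2\le1$, then*

$$\mathcal E^*(A,\epsilon)\le C\Big(r\log\frac n\delta+\min\Big\{\frac1\delta,\ r\sqrt{n\log n}\,\log\frac n\delta\Big\}\Big).$$

(b) *The upper bound in (1) holds for $0<\epsilon\le1$.*

**Proof** Normalize $\sigma^2=1$. Each node uses private coins to simulate a noisy reception of its own signal. No shared coins are needed. The first lemma lets one node obtain the benefit of all $n$ receivers at logarithmic cost.

**Lemma 4** *Let $S_j$ hold $a_j\in[-1,1]$, let $\mathbf v_1,\dots,\mathbf v_r$ be known orthonormal vectors, and let $\delta>0$. With energy $O(1/\delta+r\log n)$, node $S_1$ can obtain all the numbers $\mathbf v_k^T\mathbf a$ with independent centered Gaussian errors of variance at most $\delta$.*

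*Proof.* Each $S_j$ transmits $\sqrt P\,a_j$ once, where $P=12/(n\delta)$. For each $k$, node $S_i$ forms

$$s_i(0)=\sum_jv_{kj}V_{ij}=\sqrt P\,\mathbf v_k^T\mathbf a+N(0,1).$$

These noises are independent over $i$ and $k$. The network average $\bar s(0)$ therefore has noise variance $1/n$. No node knows this average, so the network reads it out as follows, separately for each $k$.

In round $t$, every $S_j$ sends $s_j(t)/\sqrt n$. In a second slot, $S_1$ sends $s_1(t)$. Each node adds its first $n$ receptions, divides by $\sqrt n$, subtracts the last reception, and doubles the result:

$$s_i(t+1)=2\big(\bar s(t)-s_1(t)\big)+e_i(t+1).$$

The $e_i(t)$ are independent $N(0,8)$ variables. Averaging over $i$ gives

$$\bar s(t)=s_1(t)+\tfrac12\big(\bar s(t+1)-\bar e(t+1)\big).$$

Also $\bar s(t)-s_1(t)=\bar e(t)-e_1(t)$ for $t\ge1$. After $m=\lceil\log_4n\rceil$ rounds, these identities yield

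$$\sum_{t=0}^m2^{-t}s_1(t)=\bar s(0)+\sum_{t=1}^{m-1}2^{-t}\bar e(t)+2^{-m}e_1(m).$$

Node $S_1$ knows the left side, and the added noise has variance at most $11/n$. Dividing by $\sqrt P$ gives total error variance at most $12/(nP)=\delta$. Different readouts use independent noise.

Rounds 0 and 1 cost $O(1+P(\mathbf v_k^T\mathbf a)^2)$, and each later round costs $O(1)$. Since $\sum_k(\mathbf v_k^T\mathbf a)^2\le n$, the total energy is $O(nP+r\log n)$. ∎

**Lemma 5** *Let $p\ge5$ be prime.*

(i) *One node can broadcast an element of $\mathbb Z_p$ with energy $O(\log p)$ and error probability at most $p^{-8}$ per receiver.*

(ii) *If each node holds an element of $\mathbb Z_p$, then $S_1$ can compute their sum with energy $O(\sqrt{n\log n}\,\log p)$ and error probability at most $np^{-8}$.*

*Proof.* Let $N=\lceil8\log p\rceil$, and draw $q_1,\dots,q_N$ independently and uniformly from $\mathbb Z_p$. Define the additive map

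$$\psi(x)=(xq_t/p)_{t\le N}\in(\mathbb R/\mathbb Z)^N.$$

For $x\ne0$, each coordinate is at distance at least $1/8$ from zero with probability at least $1/2$. By Hoeffding's inequality, fewer than $N/4$ coordinates have this property with probability at most $e^{-N/8}\le1/p$. So some choice of the $q_t$ gives squared minimum distance at least $N/256$. Fix that choice.

Nearest-codeword decoding then fails only if the noise has squared norm at least $N/1024$. For independent centered Gaussian noises of variance at most $v_0=10^{-4}$, the Chernoff bound makes this probability at most $e^{-N}\le p^{-8}$. Representing coordinates in $[0,1)$ and transmitting $100\,\psi(x)$ proves (i).

For (ii), split the nodes into $\lceil n/k\rceil$ groups of size at most $k=\lceil\sqrt{n\log n}\rceil$. For each coordinate of the nodes' codewords, apply Lemma 4 to the normalized indicator vectors of the groups, with $\delta=v_0/k$. Node $S_1$ obtains each group's coordinate sum with noise variance at most $v_0$.

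Modulo 1, these sums form the codeword of the group's total. Node $S_1$ decodes the totals and adds them. The energy is $O\big(N(k+(n/k)\log n)\big)$. ∎

We now prove (a). Take a singular value decomposition $H=\sum_{k\le r}\lambda_k\mathbf u_k\mathbf v_k^T$, and put $\theta_k=\mathbf v_k^T\mathbf b\in[-\sqrt n,\sqrt n]$. Then

$$\mathbf x^*=-D\mathbf b-\sum_k\lambda_k\theta_k\mathbf u_k,$$

so it suffices to distribute the $\theta_k$. Let $Q=\lceil n/\sqrt\delta\rceil$, and choose a prime $p\in(2nQ,4nQ)$. Identify $\mathbb Z_p$ with the integers in $(-p/2,p/2)$. Node $S_1$ obtains estimates $\hat\theta_k\in\mathbb Z/Q$ by the cheaper of two methods.

1. Apply Lemma 4, clip to $[-\sqrt n,\sqrt n]$, and round. This costs $O(1/\delta+r\log n)$, and each estimate has mean square error $O(\delta)$.
2. For each $k$, round $Qv_{kj}b_j$ to an integer at $S_j$, add these integers by Lemma 5(ii), and divide by $Q$. This costs $O(r\sqrt{n\log n}\log p)$. If decoding succeeds, each error is at most $n/(2Q)\le\sqrt\delta$.

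Node $S_1$ then broadcasts the integers $Q\hat\theta_k$, at cost $O(r\log p)$.

If no decoding fails, the squared error is $\sum_k\lambda_k^2(\hat\theta_k-\theta_k)^2$, which contributes $O(\delta\|H\|_F^2)$ in expectation. A failure has probability at most $2n^2p^{-8}$. All decoded estimates are $O(n)$, so the squared error after a failure is $O(n^3\|H\|_F^2)$. Since $p\ge2n^2/\sqrt\delta$, failures also contribute $O(\delta\|H\|_F^2)$.

Reducing $\delta$ by a constant factor and using $\log p=O(\log(n/\delta))$ proves (a). For $A_0$ we have $r=1$ and $\|H\|_F^2=1/4$. Applying (a) with error $\epsilon/4$ proves (b). ∎

Theorems 1 and 2 establish (1). They also match for other Hessians. If $h(A)\ge c\|H\|_F^2$, then

$$\mathcal E^*(A,\epsilon)=\Theta\big(\|H\|_F^2/\epsilon\big)\quad\text{whenever}\quad r\log n\le\|H\|_F^2/\epsilon\le\sqrt{n/\log n}.$$

With $2n<p<4n$, Lemma 5 computes the exact sum of $n$ bits, and hence their parity, with high probability and energy $O(\sqrt n\log^{3/2}n)$. Thus Corollary 1 is tight up to the logarithmic factor.

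### 4.1. Extension to Non-Quadratic Costs

**Corollary 2** *Let $\mathcal X$ be a known nonempty closed convex subset of the unit ball of $\mathbb R^d$. Let $S_i$ know a function $f_i$ on $\mathbb R^d$ with Lipschitz gradient and with $\|\nabla f_i\|\le1$ on $\mathcal X$. Suppose that $F=\frac1n\sum_if_i$ is strongly convex. For $0<\delta\le1$, every node can obtain the minimizer of $F$ on $\mathcal X$, with mean square error at most $\delta$ per node, using total energy*

$$O\Big(\log^2\frac n\delta+\min\Big\{\frac1{n\delta},\ \sqrt{n\log n}\,\log^2\frac n\delta\Big\}\Big).$$

*The constant depends only on $d$ and on known bounds for the Lipschitz and strong convexity constants.*

*Proof.* Apply the two methods above with $\mathbf v_1=\mathbf 1/\sqrt n$. For $0<\delta'\le1$, they give $S_1$ the mean of bounded numbers with mean square error $\delta'$. The energy is $O(\ell+\min\{1/(n\delta'),\ell\sqrt{n\log n}\})$, where $\ell=\log(n/\delta')$.

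With a suitable fixed step size, the projected gradient map of $F$ contracts by a factor $\omega\in[1/2,1)$. Node $S_1$ holds the iterate. At step $t$, while $\omega^t\ge\delta$, it broadcasts the iterate with mean square error $O(\delta)$ by Lemma 5(i). Each node projects its copy onto $\mathcal X$ and evaluates its gradient. Node $S_1$ obtains the mean of these gradients with mean square error $O(\omega^t)$, and takes a step.

The root mean square distance $d_t$ to the minimizer satisfies $d_{t+1}\le\omega d_t+O(\omega^{t/2})$. Hence $d_t=O(\omega^{t/2})$. There are $O(1+\log(1/\delta))$ steps, and the terms $1/(n\omega^t)$ sum to $O(1/(n\delta))$. A final broadcast and a constant rescaling of $\delta$ finish the proof. ∎

In particular, the error $\delta=1/n$, which is the usual statistical accuracy of $n$ measurements, costs only $O(\log^2n)$ for the entire network.

This class contains $f_i(x)=(x-b_i)^2/4$ on $[-1,1]$. Solving that instance solves the problem for $A_0$ with $\epsilon=n\delta/4$. By Theorem 1, the order $1/(n\delta)$ in Corollary 2 cannot be improved when $n^{-3/2}\sqrt{\log n}\le\delta\le1/(n\log^2n)$.

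## 5. CONCLUSION AND FUTURE WORK

We determined how the minimum transmit energy of a basic distributed quadratic problem depends jointly on accuracy and network size, over all protocols for a fully connected Gaussian network. Logarithmic total energy gives constant error. Further accuracy obeys the $\epsilon^{-1}$ law of Razavi and Luo until the energy reaches about $\sqrt n$. At that point exact sums become computable and the law ceases to hold.

The bounds match up to constants for $\sqrt{(\log n)/n}\le\epsilon\le1$. Below that range a polylogarithmic gap remains. In particular, we have not determined the coefficient of $\log(1/\epsilon)$ as $\epsilon\to0$ with $n$ fixed. The designs rely on independent receiver noise and free reception. Sparse networks, unequal channel gains and general full-rank coupling remain to be studied.
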